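\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{tikz}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}

\begin{document}

\title{A Short Hardness Proof for\\ Precedence-Constrained Arborescences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A minimum-cost arborescence can be computed in polynomial time. Chou, Dell'Amico, Jamal and Montemanni proved that the problem becomes {\sc NP}-hard under precedence constraints, with or without waiting times. They used two reductions, one from {\sc 3-SAT} and one from the Rectilinear Steiner Arborescence problem. We obtain both theorems from a single short reduction from {\sc Vertex Cover}. It adds two vertices to the incidence graph of the input and uses only the costs 1, 2 and 3. We also give a shorter proof of a by-product of their first reduction, the {\sc NP}-completeness of feasibility.
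\end{abstract}

\section{Introduction}
\label{sec-intro}

The \textit{Minimum-Cost Arborescence problem} asks for a cheapest spanning tree of a directed graph in which all arcs point away from a given root. Polynomial-time algorithms for it go back to Chu and Liu \cite{chu} and to Edmonds \cite{edmonds}. In the \textit{Precedence-Constrained Minimum-Cost Arborescence problem} (PCMCA) of Dell'Amico et al.\ \cite{djm21}, certain vertices are forbidden to be ancestors of certain others. The variation \textit{with Waiting Times} (PCMCA-WT), due to Chou et al.\ \cite{chou}, reads the costs as travel times and applies the precedences to arrival times. An arrival may be delayed, and the delay is added to the cost.

Chou et al.\ \cite[Theorems 1 and 2]{chou} proved that both problems are {\sc NP}-hard. For the PCMCA they adapt the reduction from {\sc 3-SAT} to the \textit{Path Avoiding Forbidden Pairs problem} (see \cite{gabow,kolman}). A long path selects one literal in each clause, precedences between contradictory occurrences keep the selection consistent, and an auxiliary vertex collects the unused occurrences. For the PCMCA-WT they start again, from the \textit{Rectilinear Steiner Arborescence problem}. That proof builds a grid, uses an exchange argument on optimal solutions, and depends on the theorem of Shi and Su \cite{shi}, which is itself proved by a geometric reduction from {\sc Planar 3-SAT}. Later work has developed solution methods \cite{djm23,djm24}, and we know of no other hardness proof for either problem.

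This note makes two simplifications:
\begin{enumerate}
\item One reduction proves both theorems. It needs no consistency constraints, no geometry and no exchange argument. The only result it assumes is the {\sc NP}-completeness of {\sc Vertex Cover} \cite{karp}.
\item The first reduction of \cite{chou} shows more than its theorem states: even finding a feasible solution is hard. We recover this with a graph of depth three and three precedences per clause, where \cite{chou} uses one layer per clause and, in the worst case, quadratically many precedences.
\end{enumerate}

The ingredients are known. Placing an incidence graph below a root is the standard way of reducing covering problems to Steiner problems (compare \cite{karp}). Chapoulli\'e and Szigeti \cite[Section 5]{chapoullie} use such a graph for spanning time-respecting arborescences, adding arcs that reach a vertex but leave it unable to serve the next layer. The idea of collecting unused vertices under one vertex, which the precedences keep off the relevant paths, is taken from Chou et al.: our vertex $z$ plays the role of their $s'$ and $P_{FAR}$. What we add is to apply this idea directly to an incidence graph, with costs for which waiting is never needed, so that the two problems coincide.

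Section \ref{sec-pcmca} defines the PCMCA, gives the reduction, and then treats feasibility. Section \ref{sec-wt} applies the same reduction to the PCMCA-WT, and Section \ref{sec-conclusions} concludes.

\section{The Precedence-Constrained Minimum-Cost Arborescence Problem}
\label{sec-pcmca}

An instance consists of a directed graph $G=(V,A)$, a root $r\in V$, a cost $c_{ij}$ for each $(i,j)\in A$, and a set $R$ of ordered pairs of distinct vertices. An \emph{arborescence} is a set $T\subseteq A$ of $|V|-1$ arcs containing a directed path from $r$ to every vertex. It is \emph{feasible} if
\begin{equation}
\text{for all $(s,t)\in R$, the path from $r$ to $s$ in $T$ avoids $t$.}
\label{eq-path}
\end{equation}
The PCMCA asks for a feasible $T$ minimizing $c(T)=\sum_{(i,j)\in T}c_{ij}$. In \cite{chou} it is assumed that no pair of $A$ or $R$ ends at $r$, and that $(t,s)\notin A$ whenever $(s,t)\in R$. All our instances meet these assumptions.

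All our graphs are also acyclic. Their arborescences are therefore obtained by choosing freely one in-neighbor, the \emph{parent}, for each vertex other than $r$. Indeed, a walk from vertex to parent cannot cycle and can stop only at $r$.

\subsection{Computational Complexity}
\label{sec-pcmca-complexity}

Given an undirected graph $H=(U,E)$ and an integer $k$, {\sc Vertex Cover} asks whether some set of at most $k$ vertices contains an endpoint of every edge. This problem is {\sc NP}-complete \cite{karp}.

\begin{thm}
\label{thm-1}
The PCMCA is {\sc NP}-hard, even if $G$ is acyclic, all costs lie in $\{1,2,3\}$, and all pairs of $R$ end at the same vertex.
\end{thm}

\begin{proof}
Given $H=(U,E)$, take two new vertices $r$ and $z$ and build, in linear time, the following instance (see Figure \ref{fig-reduction}):
\begin{align*}
V&=\{r,z\}\cup U\cup E,\\
A&=\{(r,z)\}\cup\{(r,u),(z,u):u\in U\}\cup\{(u,e):e\in E,\ u\in e\},\\
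R&=\{(e,z):e\in E\}.
\end{align*}
The arc $(r,z)$ costs 3, the arcs $(r,u)$ with $u\in U$ cost 2, and all other arcs cost 1.

For an arborescence $T$, let $S$ be the set of vertices of $U$ whose parent is $r$. Then
\[
c(T)=3+|U|+|E|+|S|.
\]
If $u$ is the parent of $e\in E$, the path to $e$ is $r,u,e$ when $u\in S$, and $r,z,u,e$ otherwise. So $T$ is feasible if and only if every $e\in E$ has its parent in $S$. In that case $S$ is a vertex cover of $H$.

Conversely, every vertex cover $S$ comes from a feasible $T$: attach $z$ and $S$ to $r$, attach $U\setminus S$ to $z$, and attach each $e\in E$ to an endpoint in $S$. Hence $H$ has a vertex cover of size at most $k$ if and only if some feasible arborescence costs at most $3+|U|+|E|+k$.
\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,
  main/.style={draw,circle,minimum size=7mm,inner sep=0pt},
  used/.style={->,line width=1pt},
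  unused/.style={->,dashed,gray}]
\node[main] (r) at (1.2,3.6) {$r$};
\node[main] (z) at (4.8,3.6) {$z$};
\node[main] (u1) at (0,1.5) {$u_1$};
\node[main] (u2) at (3,1.5) {$u_2$};
\node[main] (u3) at (6,1.5) {$u_3$};
\node[main] (e1) at (1.5,0) {$e_1$};
\node[main] (e2) at (4.5,0) {$e_2$};
\draw[unused] (r) -- (u1);
\draw[unused] (r) -- (u3);
\draw[unused] (z) -- (u2);
\draw[unused] (u1) -- (e1);
\draw[unused] (u3) -- (e2);
\draw[used] (r) -- node[above] {3} (z);
\draw[used] (r) -- node[left,pos=0.35] {2} (u2);
\draw[used] (z) -- node[above,pos=0.8] {1} (u1);
\draw[used] (z) -- node[right] {1} (u3);
\draw[used] (u2) -- node[above left] {1} (e1);
\draw[used] (u2) -- node[above right] {1} (e2);
\end{tikzpicture}
\caption{The instance obtained from the path with edges $e_1=u_1u_2$ and $e_2=u_2u_3$. Here $R=\{(e_1,z),(e_2,z)\}$. The solid arcs form the arborescence of the cover $\{u_2\}$, in which $e_1$, $e_2$ and $z$ are all at distance 3 from the root.}
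\label{fig-reduction}
\end{figure}

\subsection{Feasibility}
\label{sec-feasibility}

The next proposition is implicit in \cite{chou}. Neither theorem depends on it. Its proof uses the familiar two-route gadget for a variable. Consistency is automatic, because a vertex has only one parent.

\begin{prop}
\label{prop-1}
Deciding whether a PCMCA instance has a feasible arborescence is {\sc NP}-complete, even if $G$ is acyclic and has no directed path of more than three arcs. In particular, the PCMCA is {\sc NP}-hard when all costs are equal.
\end{prop}

\begin{proof}
Condition \eqref{eq-path} can be checked in polynomial time. For hardness we reduce from {\sc 3-SAT}, the {\sc NP}-complete problem of satisfying clauses $C_1,\dots,C_m$ of at most three literals each, over variables $x_1,\dots,x_n$ \cite{karp}. Discard any clause that contains a literal and its negation. Take a root $r$, vertices $x_i,\bar x_i,v_i$ for each variable, and a vertex $C_j$ for each clause, and let
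\begin{align*}
A&=\{(r,\ell),(\ell,v_i):1\le i\le n,\ \ell\in\{x_i,\bar x_i\}\}
   \cup\{(v_i,C_j):x_i\in C_j\text{ or }\bar x_i\in C_j\},\\
R&=\{(C_j,\bar\ell):1\le j\le m,\ \ell\in C_j\}.
\end{align*}
Choosing the parents of $v_1,\dots,v_n$ is the same as choosing a truth assignment, the parent being the true literal. If $C_j$ is then attached to $v_i$, its path is $r,\ell,v_i,C_j$, where $\ell\in\{x_i,\bar x_i\}$ is true. Exactly one of $\ell,\bar\ell$ lies in $C_j$, so this path respects $R$ if and only if $\ell\in C_j$. Thus the assignment extends to a feasible arborescence if and only if every clause contains a true literal.
\end{proof}

\section{The Precedence-Constrained Minimum-Cost Arborescence Problem with Waiting Times}
\label{sec-wt}

The PCMCA-WT has the same input as the PCMCA. A solution is an arborescence $T$ together with a waiting time $w_j\ge0$ for each $j\ne r$. These determine the arrival times
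\[
d_r=0,\qquad d_j=d_i+c_{ij}+w_j\quad\text{for }(i,j)\in T,
\]
which must satisfy
\begin{equation}
d_s\le d_t\quad\text{for all }(s,t)\in R.
\label{eq-time}
\end{equation}
The quantity to be minimized is $c(T)+\sum_{j\ne r} w_j$. The models in \cite{chou} impose \eqref{eq-path} as well. Since our costs are positive, the proof below holds whether or not \eqref{eq-path} is made part of the definition.

\subsection{Computational Complexity}
\label{sec-wt-complexity}

\begin{thm}
\label{thm-2}
The PCMCA-WT is {\sc NP}-hard, under the same restrictions as in Theorem \ref{thm-1}.
\end{thm}

\begin{proof}
Take the instance built for Theorem \ref{thm-1}. In any solution $(T,w)$, the arrival times increase strictly along the paths of $T$, so \eqref{eq-time} implies \eqref{eq-path}. Thus $T$ is feasible for the PCMCA, at no greater cost. Conversely, let $T$ satisfy \eqref{eq-path} and put $w=0$. Each $e\in E$ is reached by a path $r,u,e$, so $d_e=2+1=3=d_z$ and \eqref{eq-time} holds. The two problems therefore have the same optimal value on this instance.
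\end{proof}

\section{Conclusions}
\label{sec-conclusions}

Both hardness theorems of \cite{chou} follow from one identity. On the instance built from $H=(U,E)$, the optimal value of either problem is $3+|U|+|E|$ plus the size of a minimum vertex cover of $H$. As the costs are at most 3, both problems are {\sc NP}-hard in the strong sense. They remain so when the graph is acyclic of depth three and the precedence graph is a star.

\end{document}
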